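# A Near-Optimal Worst-Case Uniqueness Threshold for Energy Efficient Competition in MIMO Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the game in which the links of a MIMO interference channel selfishly maximize their energy efficiency. Thiran, Stupia and Vandendorpe proved that its Nash equilibrium is unique under two hypotheses: a bound on the spectral radius $\rho(S)$ of an interference matrix, and an implicit Lipschitz condition on the optimal powers. We replace both by one explicit inequality. Suppose that all direct channels have rank at most $n$ and that all links have operating SNR at most $\gamma$. Let $\Lambda$ solve
$$\Lambda=\frac{\gamma}{\ln(1+\gamma)}\cosh^2\Big(\frac{\ln n}{2\pi\Lambda}\Big).$$
If $\rho(S)<1/(\Lambda+3)$, the equilibrium is unique and asynchronous best responses converge to it. For all $n\ge2$ and $\gamma>0$, the largest threshold $\rho^*$ valid for all such games satisfies $|1/\rho^*-\Lambda|\le3$. In particular, $\rho^*\sim\pi\ln\ln n/\ln n$ as $n\to\infty$ with $\gamma$ fixed. Thus, unlike in the rate game, no positive threshold is valid for all array sizes.

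## I. Introduction

Links that share a frequency band can allocate their resources without coordination, by repeatedly reacting to the interference they measure. The outcome is predictable when the underlying game has a single Nash Equilibrium (NE) which attracts the updates. One therefore wants to know how much interference is compatible with this property.

The question is harder for Energy Efficiency (EE) than for rate, because an EE player also adapts its total power. A small disturbance on one strong stream moves the water level, and with it the power of every active stream. This paper quantifies the resulting feedback.

### A. Related Works

For the MIMO rate game with invertible direct channels, Scutari, Palomar and Barbarossa [2] proved uniqueness and asynchronous convergence when $\rho(S)<1$, at any SNR and in any dimension. They treated general channels by a mean value argument, which we reuse. Sufficient conditions for multicarrier EE games appear in [3]–[6]. Those of [4] and [6] rest on bounds for the derivative of the Best Response (BR). For MIMO EE games, Pan et al. [7] proposed a per-receiver condition.

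The closest work is [1]. For invertible direct channels, its strongest result requires $\rho(S)<1$. It also requires the optimal powers to vary with the strategies at a rate below $1-\rho(S)$. Making this second hypothesis checkable is left open there.

Our tools come from operator theory. The matrix absolute value is not Lipschitz in the spectral norm uniformly in the dimension [9], and its behaviour is governed by triangular truncation [10], [11]. The singular values of triangular truncations are described, up to multiplicative constants, in [12]. We need exact leading constants, which we obtain from two classical ideas. These are the determinant method for dissipative Volterra operators [13], and the relation between truncation and the Hilbert transform, also used in [12].

### B. Contributions

For games with direct channels of rank at most $n$ and operating SNRs at most $\gamma$, we prove the following.

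- The condition $\rho(S)<1/(\Lambda+3)$ gives uniqueness and convergence for any number of links. No hypothesis on the power mapping is needed (Propositions 2 and 5).
- For $n\ge2$, the reciprocal of the best threshold on $\rho(S)$ is within $3$ of $\Lambda$. Two links suffice for the counterexamples (Proposition 3).
- For $n\ge2$, the hypothesis of [1] can fail as soon as $\rho(S)>\ln(1+\gamma)/(n\gamma)$. At fixed SNR, the guaranteed range therefore grows from $O(1/n)$ to $(\pi+o(1))\ln\ln n/\ln n$, and $\pi$ is optimal.

Optimality is meant in the worst case over the class, and we make no game-by-game comparison with [3]–[7]. For invertible direct channels, we also weaken the hypothesis of [1] in its own form (Proposition 4).

### C. Organization

Section II defines the game and Section III bounds the sensitivity of the BR. Section IV treats the equilibria and Section V the algorithm. The two main technical arguments are in the appendices.

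### D. Notations

The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Singular values $\sigma_j(\cdot)$ are listed decreasingly and padded with zeros, and $\|A\|_{(k)}=\sum_{j\le k}\sigma_j(A)$. A Hermitian matrix $E=E^+-E^-$ has positive and negative parts $E^\pm\succeq0$. We write $\oplus$ for direct sums, $e_j$ for the standard basis vectors, $\mathrm i$ for the imaginary unit, and $\ln^+=\max(\ln,0)$. The standard matrix inequalities used below can be found in [14].

## II. System Model

There are $K$ links, and $H_{qr}$ is the channel from transmitter $r$ to receiver $q$. Link $q$ has noise covariance $\Sigma_q\succ0$, power budget $P_q>0$ and circuit power $\Psi_q>0$. Its direct channel $H_{qq}$ is nonzero, of rank $n_q$.

A BR puts no power in the kernel of $H_{qq}$. As in [1], [2], we therefore restrict each transmitter to the orthogonal complement of this kernel, so that $H_{qq}$ has full column rank.

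Let $\mathcal Q$ be the set of profiles $Q=(Q_q)_q$ with $Q_q\succeq0$ and $\operatorname{tr}Q_q\le P_q$. Define
$$R_q(Q)=\Sigma_q+\sum_{r\ne q}H_{qr}Q_rH_{qr}^H,\qquad X_q(Q)=\big(H_{qq}^HR_q(Q)^{-1}H_{qq}\big)^{-1}.$$
Player $q$ chooses $Q_q$ to maximize
$$\mathrm{EE}_q(Q)=\frac{\ln\det(I+X_q(Q)^{-1}Q_q)}{\Psi_q+\operatorname{tr}Q_q}.$$

The *interference matrix* $S$ has zero diagonal and, for $r\neq q$,
$$S_{qr}=\max_{Q\in\mathcal Q}\|G_{qr}(Q)\|^2,\qquad G_{qr}=X_qH_{qq}^HR_q^{-1}H_{qr}.$$
For invertible $H_{qq}$ this is $\|H_{qq}^{-1}H_{qr}\|^2$, as in [1]. For tall $H_{qq}$, the maximum in [1] runs over full-power profiles only. We use all of $\mathcal Q$, since EE players may not exhaust their budgets. As $\|X_qH_{qq}^HR_q^{-1/2}\|^2=\|X_q\|$, one always has the closed-form bound
$$S_{qr}\le\|X_q(P_1I,\dots,P_KI)\|\,\|\Sigma_q^{-1/2}H_{qr}\|^2.$$

For $s>0$, introduce the increasing functions
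$$h(s)=(1+s)\ln(1+s)-s,\qquad \phi(s)=\frac{s}{\ln(1+s)}>1,$$
and set $h(0)=0$. With $g_q=\|\Sigma_q^{-1/2}H_{qq}\|^2$, we have $X_q\succeq I/g_q$. The *operating SNR* of link $q$ is
$$\gamma_q=\min\{P_qg_q,\ h^{-1}(\Psi_qg_q)\}.$$
It is the SNR the link would select if it were alone and used only its best eigenmode.

We denote by $\mathfrak G(n,\gamma)$ the class of games, with any number of links, in which $n_q\le n$ and $\gamma_q\le\gamma$ for all $q$. Finally, $\Lambda=\Lambda(n,\gamma)$ is the positive solution of
$$\Lambda=\phi(\gamma)\cosh^2\Big(\frac{\ln n}{2\pi\Lambda}\Big).\tag{1}$$
It is unique because the right side is nonincreasing in $\Lambda$. Since $\Lambda-\phi(\gamma)=\Lambda\tanh^2(\ln n/(2\pi\Lambda))$,
$$\phi(\gamma)\le\Lambda\le\phi(\gamma)+\frac{(\ln n)^2}{4\pi^2\phi(\gamma)}.\tag{2}$$

## III. Best Response Analysis

Fix a player of a game in $\mathfrak G(n,\gamma)$ and drop its index.

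### A. The Water Level

Let $X\succ0$ have eigenvalues $x_i$. For a level $\mu$, put $s_i=(\mu/x_i-1)^+$ and $F(\mu,X)=\sum_ix_ih(s_i)$. This function is continuously differentiable in $\mu$ and the $x_i$, with
$$\partial_\mu F=\sum_i\ln(1+s_i),\qquad \partial_{x_i}F=-s_i.\tag{3}$$
Define $\mu^E(X)$ by $F(\mu^E,X)=\Psi$, and $\mu^P(X)$ by $\operatorname{tr}(\mu^PI-X)^+=P$. The unique BR has the known form [1], [8]
$$B(X)=(\mu(X)I-X)^+,\qquad \mu(X)=\min\{\mu^E(X),\mu^P(X)\}.$$
Indeed, at total power $p$ the rate is uniquely maximized by waterfilling, and the optimal rate $r(p)$ satisfies $r'(p)=1/\mu$. The derivative of $r(p)/(\Psi+p)$ thus has the sign of $\Psi+p-\mu r(p)=\Psi-F(\mu,X)$, which decreases with $\mu$.

**Lemma 1.** *If $X,X'\succeq I/g$, then $|\mu(X)-\mu(X')|\le\phi(\gamma)\|X-X'\|$.*

*Proof.* The level is nondecreasing in each eigenvalue, and $X'\preceq X+\|X-X'\|I$. By symmetry, it suffices to bound the slope of $t\mapsto\mu(X+tI)$ for $t\geq0$. This function is the minimum of two continuously differentiable branches.

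The branch $\mu^P$ has slope $1$. By (3), the branch $\mu^E$ has slope $\sum_is_i/\sum_i\ln(1+s_i)$. Wherever it attains the minimum, $x_is_i\le P$, $x_ih(s_i)\le\Psi$ and $x_i\ge1/g$. Hence $s_i\le\gamma$ for all $i$, and the slope is at most $\phi(\gamma)$. ∎

### B. A Norm Adapted to the Best Response

The water level is well controlled in the spectral norm, whereas the positive part is well controlled in the Frobenius norm. Converting between the two costs a power of $n$. We instead use a norm that controls the whole eigenvalue profile. Put $\alpha=1/(\pi\Lambda)\le1/\pi$ and, for $0<t\le n$,
$$c(t)=\cosh\Big(\alpha\ln\frac nt\Big),\qquad \tilde c(t)=\sinh\Big(\alpha\ln\frac nt\Big),\qquad \beta_k=\int_0^kc(t)\,dt.\tag{4}$$
Both $c$ and $\tilde c$ are nonincreasing, and
$$c(t)\le(t'/t)^\alpha c(t')\qquad(0<t\le t'\le n).\tag{5}$$

For a Hermitian matrix $E$ of size at most $n$, let
$$\|E\|_\star=\max\Big\{\frac{2\|E\|}{1+\beta_1},\ \max_{1\le k\le n}\frac{\|E^+\|_{(k)}+\|E^-\|_{(k)}}{\beta_k}\Big\}.$$
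Ky Fan's formula
$$\|E^+\|_{(k)}=\max\{\operatorname{tr}WE:\ 0\preceq W\preceq I,\ \operatorname{tr}W\le k\}\tag{6}$$
shows that this is a norm. The constraints in (6) are preserved by $W\mapsto G^HWG$ when $\|G\|\le1$. Consequently, for any $G$ with at most $n$ rows and columns,
$$\|GEG^H\|_\star\le\|G\|^2\|E\|_\star.\tag{7}$$

**Proposition 1 (Sensitivity of the BR).** *If $X,X'\succeq I/g$, then*
$$\|B(X)-B(X')\|_\star\le(\Lambda+3)\|X-X'\|_\star.$$

*Proof.* See Appendix A. ∎

## IV. Nash Equilibrium Problem

The NEs are the fixed points of the mapping $\mathrm{BR}(Q)=(B_q(X_q(Q)))_q$. One always exists [1], since this mapping is continuous on the compact convex set $\mathcal Q$.

### A. Uniqueness

**Proposition 2 (NE uniqueness).** *A game in $\mathfrak G(n,\gamma)$ has a unique NE if*
$$\rho(S)<\frac1{\Lambda(n,\gamma)+3}.\tag{8}$$
*In that case $\mathrm{BR}$ is a contraction in a weighted block-maximum norm.*

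*Proof.* Differentiating $X_q$ along $Q^t=Q'+t(Q-Q')$ gives
$$X_q(Q)-X_q(Q')=\sum_{r\ne q}\int_0^1G_{qr}(Q^t)(Q_r-Q_r')G_{qr}(Q^t)^H\,dt.\tag{9}$$
By (7) and Proposition 1,
$$\|\mathrm{BR}_q(Q)-\mathrm{BR}_q(Q')\|_\star\le(\Lambda+3)\sum_rS_{qr}\|Q_r-Q'_r\|_\star.$$
Choose $\theta$ with $(\Lambda+3)\rho(S)<\theta<1$, and let $w=\sum_{j\ge0}((\Lambda+3)S/\theta)^j\mathbf 1$. Then $w>0$ and $(\Lambda+3)Sw\le\theta w$. Thus $\mathrm{BR}$ contracts the norm $\max_q\|Q_q\|_\star/w_q$ by the factor $\theta$, and Banach's theorem applies. ∎

### B. Tightness

Let $\rho^*(n,\gamma)$ be the infimum of $\rho(S)$ over the games of $\mathfrak G(n,\gamma)$ with more than one NE. It is the largest number that can replace the right side of (8) as a guarantee of uniqueness.

**Proposition 3 (Worst-case threshold).** *For all $n\ge2$ and $\gamma>0$,*
$$\max\{\phi(\gamma),\ \Lambda-3\}\le\frac1{\rho^*(n,\gamma)}\le\Lambda+3.$$
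*The same bounds hold if only games with two links and identity direct channels are allowed.*

*Proof.* The upper bound is Proposition 2. The lower bound is proved in Appendix B. ∎

**Corollary 1.**

1. *If $2\le n\le535$, then $1/(\phi(\gamma)+4)\le\rho^*\le1/\phi(\gamma)$.*
2. *For fixed $n\ge2$, $\rho^*\sim\ln\gamma/\gamma$ as $\gamma\to\infty$.*
3. *For fixed $\gamma>0$, $\rho^*\sim\pi\ln\ln n/\ln n$ as $n\to\infty$.*

*Proof.* The first two claims follow from (2) and $535<e^{2\pi}$. For the third, put $u=\ln n/(\pi\Lambda)$. Then (1) reads $u\cosh^2(u/2)=\ln n/(\pi\phi(\gamma))$, so $u\sim\ln\ln n$. ∎

At practical array sizes, the threshold is therefore governed by the SNR. The effect of the dimension is nevertheless unbounded. The games of Appendix B have identity direct channels, budgets equal to $2$ and noise eigenvalues in $[1/(1+\gamma),2]$. They have two NEs although their cross channels tend to zero in norm as $n$ grows.

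### C. Comparison with the Power Mapping Condition

In this subsection the direct channels are invertible. Let $\hat P_q(Q)=\operatorname{tr}\mathrm{BR}_q(Q)$, and suppose that $S$ has a Perron vector $w>0$. Consider the condition
$$\max_q\frac{|\hat P_q(Q)-\hat P_q(Q')|}{w_q}\le\ell\max_q\frac{\|Q_q-Q_q'\|_F}{w_q}\qquad(Q,Q'\in\mathcal Q).\tag{10}$$
The contraction result of [1] assumes (10) with $\ell=1-\rho(S)$ and strict inequality for $Q\neq Q'$.

To see how restrictive this can be, take $n\geq2$, $0<s<\gamma$, and two links with
$$H_{qq}=I_n,\qquad H_{12}=H_{21}=\sqrt\rho\,e_1e_2^T,\qquad\Sigma_q=\tfrac1{1+s}\oplus(1-\epsilon)I_{n-1}.$$
Set $\Psi_q=F(1,\Sigma_q)$ and $P_q=2$. For small $\epsilon>0$ the game is in $\mathfrak G(n,\gamma)$, and $\rho(S)=\rho$.

Move $Q_2$ from $0$ in the direction $e_2e_2^T$. By (3), the derivative of $\hat P_1$ tends to $\rho(n\phi(s)-1)$ as $\epsilon\to0$. So the hypothesis of [1] can fail whenever $\rho>1/(n\phi(\gamma))$. For $n=64$ and $\gamma=10$, it can fail at $\rho=0.004$, whereas $0.137\le\rho^*\le0.240$.

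On the other hand, (10) may hold when (8) does not, for example when the budgets always bind. For such games the hypothesis of [1] can also be weakened.

**Proposition 4 (Relaxed power mapping condition).** *In the setting of this subsection, suppose that (10) holds with $\ell^2+\rho(S)^2<1$. Then $\mathrm{BR}$ is a weighted block-maximum contraction and the NE is unique.*

*Proof.* For $Z=(\mu I-X)^+$ and $Z'=(\mu'I-X')^+$, we claim that
$$\|Z-Z'\|_F^2-\|X-X'\|_F^2\le(\operatorname{tr}Z-\operatorname{tr}Z')^2.$$
With (9) and (10), this gives the contraction factor $\sqrt{\rho(S)^2+\ell^2}$.

In orthonormal eigenbases $(u_i)$ of $X$ and $(u'_j)$ of $X'$, the left side equals
$$\sum_{i,j}|u_i^Hu_j'|^2\big[(z_i-z_j')^2-(x_i-x_j')^2\big].$$
The weights form a doubly stochastic matrix. By Birkhoff's theorem, it suffices to treat diagonal $X$ and $X'$.

Assume $m=\mu-\mu'\ge0$, and put $a_i=z_i-z_i'$ and $d_i=x_i-x_i'$. Each $a_i$ lies between $0$ and $m-d_i$, so $a_i^2\le a_i(m-d_i)$. Equivalently,
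$$a_i^2-d_i^2\le2ma_i-(a_i+d_i)^2.$$
If all $a_i\ge0$, then $\sum a_i^2\le(\sum a_i)^2$ and the claim holds. Otherwise some $a_i<0$, and for that index $a_i+d_i\ge m$. Summing gives $\sum(a_i^2-d_i^2)\le2m\sum a_i-m^2\le(\sum a_i)^2$. ∎

## V. Iterative Algorithm

We use the asynchronous EE waterfilling algorithm of [1] without modification. At each of its update times $t$, player $q$ plays its BR to the strategies that the other players $r$ held at times $\tau_r^q(t)\le t$. As in [15], we assume that every player updates infinitely often and that $\tau^q_r(t)\to\infty$.

**Proposition 5 (Asynchronous convergence).** *Under the hypotheses of Proposition 2 or of Proposition 4, the iterates converge to the NE from every initial profile. The convergence is linear if the delays and the intervals between updates are bounded.*

*Proof.* We follow the standard argument of [15]. Measure the distance to the NE in the block-maximum norm in which $\mathrm{BR}$ contracts by $\theta<1$. If all strategies still in use have error at most $\varepsilon$, every later update has error at most $\theta\varepsilon$. After finitely many steps, every player has updated and the older strategies are no longer used. The bound $\varepsilon$ can then be replaced by $\theta\varepsilon$. Under the boundedness assumption, each such stage has bounded length. ∎

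## VI. Conclusion

For $n\geq2$, we have determined the reciprocal of the worst-case uniqueness threshold of the MIMO EE game to within $3$, uniformly in the rank, the SNR and the number of links. The sufficient condition involves no assumption on the power mapping and also gives asynchronous convergence. The exact threshold remains open, and the additive gap matters most for small arrays at low SNR. Our counterexamples place many eigenmodes close to the water level, so typical channels may tolerate more interference.

## Appendix A. Sensitivity of the Best Response

Let $Y$ be a nonsingular Hermitian matrix of size at most $n$, with eigenvalues $y_i$. Let $\Pi$ be the projector onto its positive eigenspace. By the Daleckii–Krein formula [14], the derivative $\mathcal D_Y$ of $Y\mapsto Y^+$ acts entrywise in an eigenbasis of $Y$. Entries $(i,j)$ and $(j,i)$ are multiplied by

- $1$ if $y_i,y_j>0$;
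- $0$ if $y_i,y_j<0$;
- $y_i/(y_i+|y_j|)$ if $y_i>0>y_j$.

Thus $\mathcal D_Y(I)=\Pi$ and
$$\mathcal D_Y(\Delta)=\tfrac12(\Pi\Delta+\Delta\Pi)+\mathcal O(\Delta).\tag{11}$$
Here $\mathcal O$ multiplies the entries of the third kind by $\frac12\frac{y_i-|y_j|}{y_i+|y_j|}$ and deletes the others. The map $\mathcal O$ is self-adjoint for the trace inner product. The nonzero eigenvalues of $\mathcal O(\Delta)$ are plus and minus the nonzero singular values of its off-diagonal block.

**Lemma 2.** *Let $0\preceq W\preceq I$ with $\operatorname{tr}W\le k$, and let $A_{ij}=\mathrm i\operatorname{sgn}(j-i)W_{ij}$. For every integer $J\ge1$, $\|A\|_{(2J)}\le\sqrt{2Jk}$. If $J\ge k$, then also*
$$\|A\|_{(2J)}\le\frac{2k}\pi\Big(3+\ln\frac Jk\Big).$$

*Proof.* The matrix $A$ is Hermitian, and its eigenvalues satisfy $\sum\lambda_j^2\le\|W\|_F^2\le k$. This gives the first bound.

Let $\operatorname{Im}z<0$ and $t\ge0$. The matrix $M_t=A+\mathrm itW-zI$ has positive definite imaginary part, so $\operatorname{Im}M_t^{-1}\prec0$. Therefore
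$$\frac d{dt}\ln|\det M_t|=-\operatorname{tr}(W\operatorname{Im}M_t^{-1})\ge0.$$
As $A+\mathrm iW$ is upper triangular, comparing $t=0$ with $t=1$ gives
$$\prod_j|\lambda_j-z|\le\prod_j|\mathrm iW_{jj}-z|.$$
Take logarithms and average over $z=ue^{-\mathrm i\vartheta}$, $0<\vartheta<\pi$. For real $\lambda$, the average of $\ln|\lambda-z|$ is $\ln\max(|\lambda|,u)$. For $x\geq 0$,
$$\frac1\pi\int_0^\pi\ln|\mathrm ix-e^{-\mathrm i\vartheta}|\,d\vartheta=\frac2\pi\int_0^x\frac{\arctan v}v\,dv\le\frac{2x}\pi.$$
Combining this with the separate bound $\ln^+x\le x^2/(2e)$, we obtain
$$f(u):=\sum_j\ln^+\frac{|\lambda_j|}u\le\min\Big\{\frac{2k}{\pi u},\ \frac k{2eu^2}\Big\}.$$

Let $\tau=k/(\pi J)\le1/\pi$. Splitting the integral below at $1/\pi$ gives
$$\sum_j(|\lambda_j|-\tau)^+=\tau f(\tau)+\int_\tau^\infty f(u)\,du\le\frac{2k}\pi+\frac{2k}\pi\ln\frac Jk+\frac{\pi k}{2e}.$$
Finally, $\|A\|_{(2J)}\le2J\tau+\sum_j(|\lambda_j|-\tau)^+$ and $\pi/(2e)<2/\pi$. ∎

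**Lemma 3.** *Let $\|\Delta\|_\star\le1$ and $z_j=\sigma_j(\mathcal O(\Delta)^+)$. For $1\le k\le n$,*
$$\sum_{j\le k}2z_j\le\int_0^k\Big(\Lambda\tilde c(t)+\tfrac32c(t)\Big)dt.$$

*Proof.* Fix $W$ as in (6), and put $\nu_j=\sigma_j(\mathcal O(W)^+)$. Let $\xi>0$ be random with $\Pr(\xi<u)=u/(1+u)$. For $a,b>0$, we have $\mathbb E\operatorname{sgn}(a-\xi b)=(a-b)/(a+b)$.

For each $\xi$, give index $i$ the key $y_i$ if $y_i>0$, and the key $\xi|y_i|$ otherwise. Order the eigenbasis by decreasing key, and form the matrix $A_\xi$ of Lemma 2 in this order. Then
$$\Pi\,\mathcal O(W)(I-\Pi)=\frac1{2\mathrm i}\,\mathbb E\big[\Pi A_\xi(I-\Pi)\big].$$
With the unitary $U=2\Pi-I$, the matrix $(A_\xi-UA_\xi U)/2$ has each singular value of $\Pi A_\xi(I-\Pi)$ twice. Hence $\sum_{j\le J}\nu_j\le\frac14\mathbb E\|A_\xi\|_{(2J)}$. Since $\sqrt2/4<3/(2\pi)$, Lemma 2 yields
$$\sum_{j\le J}\nu_j\le\int_0^J\psi,\qquad\psi(t)=\begin{cases}\frac3{4\pi}\sqrt{k/t},&t\le k,\\[2pt] \frac k{2\pi t},&t>k.\end{cases}\tag{12}$$

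Let $\bar\psi_j$ and $\bar c_j$ be the means over $[j-1,j]$ of the nonincreasing functions $\psi$ and $c$. Then
$$\operatorname{tr}(\mathcal O(W)\Delta)\le\sum_{j\le n}\nu_j\big(\sigma_j(\Delta^+)+\sigma_j(\Delta^-)\big)\le\sum_{j\le n}\nu_j\bar c_j\le\sum_{j\le n}\bar\psi_j\bar c_j\le\int_0^n\psi c.$$
The first step is von Neumann's trace inequality, applied to the positive and negative parts. The second and third are summations by parts, using $\|\Delta\|_\star\le1$ and (12). The last is Chebyshev's inequality on each unit interval.

Now $\operatorname{tr}(\mathcal O(W)\Delta)=\operatorname{tr}(W\mathcal O(\Delta))$ and $\int_k^nc(t)\,dt/t=\tilde c(k)/\alpha$. Maximizing over $W$ gives
$$\sum_{j\le k}2z_j\le\frac3{2\pi}\int_0^k\sqrt{k/t}\;c(t)\,dt+\Lambda k\tilde c(k).$$
Integrating the two powers $t^{\pm\alpha}$ in $c$ separately bounds the first term by
$$\frac3{2\pi}\cdot\frac{1-\alpha}{1/2-\alpha}\,\beta_k\le1.8\,\beta_k.$$
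Since $(t\tilde c)'=\tilde c-\alpha c$, the second term equals $\Lambda\int_0^k\tilde c-\beta_k/\pi$. As $1.8-1/\pi<3/2$, the lemma follows. ∎

*Proof of Proposition 1.* We first show that, for every nonsingular $Y$,
$$\|\Delta\|_\star\le1,\quad |m|\le\phi(\gamma)\|\Delta\|\quad\Longrightarrow\quad\|\mathcal D_Y(mI-\Delta)\|_\star\le\Lambda+3.\tag{13}$$
Equation (1) says that $\Lambda=\phi(\gamma)(1+c(1))/2$, and (5) gives $\beta_1\le c(1)/(1-\alpha)$. Therefore
$$|m|\le\phi(\gamma)\frac{1+\beta_1}2\le\frac\Lambda{1-\alpha}\le\Lambda+\frac1{\pi-1}<\Lambda+\frac12.$$

Let $M=m\Pi-\mathcal O(\Delta)$. A singular value decomposition of the off-diagonal block reduces $M$ to blocks $\begin{pmatrix}m&z_j\\z_j&0\end{pmatrix}$ and scalars equal to $m$ or $0$. Put $r_j=\sqrt{m^2+4z_j^2}$. The blocks have eigenvalues $(m\pm r_j)/2$, so
$$\|M^+\|_{(k)}+\|M^-\|_{(k)}\le\sum_{j\le k}r_j,\qquad\|M\|\le\frac{|m|+r_1}2.$$
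The function $v\mapsto\sqrt{m^2+v^2}$ is convex and increasing on $[0,\infty)$, so it preserves weak majorization. Lemma 3 and Jensen's inequality on unit intervals give
$$\sum_{j\le k}r_j\le\int_0^k\sqrt{(\Lambda+\tfrac12)^2+(\Lambda\tilde c+\tfrac32c)^2}\le\int_0^k\Big(\Lambda c+\sqrt{\tfrac14+\tfrac94c^2}\Big)\le\big(\Lambda+\sqrt{5/2}\big)\beta_k.$$
Here we used the triangle inequality in the plane, $1+\tilde c^2=c^2$ and $c\ge1$. It follows that $\|M\|_\star\le\Lambda+\sqrt{5/2}$.

For the remaining term of (11), write
$$\Pi\Delta+\Delta\Pi=(\Pi+\tfrac12I)\Delta(\Pi+\tfrac12I)-(\Pi-\tfrac12I)\Delta(\Pi-\tfrac12I).$$
By (7), $\|\frac12(\Pi\Delta+\Delta\Pi)\|_\star\le5/4$. Since $\sqrt{5/2}+5/4<3$, this proves (13).

Now let $Y_t$ be the segment from $\mu(X')I-X'$ to $\mu(X)I-X$. Its velocity is $mI-\Delta$ with $\Delta=X-X'$, and $|m|\le\phi(\gamma)\|\Delta\|$ by Lemma 1. If $Y_0$ is nonsingular, so is $Y_t$ for all but finitely many $t$. Rescaling (13) and integrating gives $\|Y_1^+-Y_0^+\|_\star\le(\Lambda+3)\|\Delta\|_\star$. If $Y_0$ is singular, apply this argument to $Y_t+\epsilon I$ and let $\epsilon\to0$. ∎

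## Appendix B. Games with Two Equilibria

Let $E$ and $\Delta$ be Hermitian and let $L>0$. We say that $E$ *$L$-dominates* $\Delta$ if the nonzero eigenvalues $\delta_i$ of $\Delta$ can be matched injectively, counting multiplicity, to eigenvalues $\eta_i$ of $E$ with $\eta_i/\delta_i>L$. This property is stable under small perturbations of $E$.

**Lemma 4.** *Let $0<s<\gamma$, $\delta>0$ and $d\le n-1$, and let $\Delta_0$ be Hermitian of size $d$. Let $D_\epsilon$ be nonsingular real diagonal matrices of size $d$ that tend to $0$ as $\epsilon\to0$. Suppose that*
$$E=\lim_{\epsilon\to0}\mathcal D_{D_\epsilon}\big(\phi(s)\delta I-\Delta_0\big)$$
*exists and $L$-dominates $\Delta=\delta\oplus\Delta_0$. Then some two-link game in $\mathfrak G(n,\gamma)$ with identity direct channels has $\rho(S)<1/L$ and at least two NEs.*

*Proof.* Let $X=\frac1{1+s}\oplus(I-D_\epsilon)$. Give both players $\Psi=F(1,X)$ and $P=2$. For small $\epsilon$, the budget is slack near $X$, and
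$$Z:=B(X)=\tfrac s{1+s}\oplus D_\epsilon^+.$$
By (3), the derivative of $\mu(X+t\Delta)$ at $t=0$ is
$$m_\epsilon=\frac{\sum_is_i\Delta_{ii}}{\sum_i\ln(1+s_i)},$$
which tends to $\phi(s)\delta$ as $\epsilon\to0$.

The matrix $Z_t=B(X+t\Delta)$ is block diagonal. As $t\to0$, the lower block of $(Z_t-Z)/t$ tends to $\mathcal D_{D_\epsilon}(m_\epsilon I-\Delta_0)$. Choosing first $\epsilon$ and then $t>0$ small, this block $L$-dominates $\Delta$.

Let $u_i$ be orthonormal eigenvectors of $\Delta$ for the $\delta_i$. Let $v_i\perp e_1$ be orthonormal eigenvectors of the lower block for the matched $\eta_i$. Then $G=\sum_i\sqrt{\delta_i/\eta_i}\,u_iv_i^H$ satisfies
$$\|G\|^2<1/L,\qquad Ge_1=0,\qquad G(Z_t-Z)G^H=t\Delta.$$
Take $H_{11}=H_{22}=I$, $H_{12}=H_{21}=G$ and $\Sigma_1=\Sigma_2=\Sigma:=X-GZG^H$. Then $\rho(S)=\|G\|^2$.

Whatever the choice of $t$, we have $\|GZG^H\|\le\|D_\epsilon\|/L$. Hence $\Sigma\to\frac1{1+s}\oplus I$ and $\Psi g_q\to h(s)<h(\gamma)$ as $\epsilon\to0$. For small $\epsilon$, therefore, $\Sigma\succ0$ and the game lies in $\mathfrak G(n,\gamma)$.

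Finally, $\Sigma+GZG^H=X$ and $\Sigma+GZ_tG^H=X+t\Delta$. So $(Z,Z)$ and $(Z_t,Z_t)$ are distinct NEs. ∎

Let $T(V)$ denote the upper triangular part of $V$, including the diagonal.

**Lemma 5.** *Let $N\ge1$ be an integer and let $\Theta>2$. Define $c$ and $\tilde c$ by (4), with $N$ in place of $n$ and with $\alpha=1/(\pi\Theta)$. Put $v_j=c(\lceil j/2\rceil)$ for $1\le j\le2N$, and $v_0=v_1$. There is a $2N\times2N$ matrix $V$ with $\sigma_j(V)=v_j$ and*
$$r_j:=\sqrt{\Theta^2+\sigma_j(T(V))^2}>\big(\Theta-\tfrac53\big)v_{j-1}\qquad(1\le j\le2N).$$

*Proof.* The unitary matrices $C_\pm=\sum_{i<2N}e_ie_{i+1}^T\pm e_{2N}e_1^T$ have as eigenvalues the roots of $z^{2N}=\pm1$. Let $p$ be the polynomial of degree less than $2N$ with
$$p\big(e^{\pm\mathrm i(2l-1)\pi/(2N)}\big)=\pm\mathrm i\,c(l)\qquad(1\le l\le N).$$
Put $V=p(C_-)$ and $\tilde V=p(C_+)$. Both are normal, and $\sigma_j(V)=v_j$. They agree on and above the diagonal and are opposite below it. Hence $T(V)=(V+\tilde V)/2$.

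For $\omega^{2N}=1$, Lagrange interpolation gives
$$p(\omega)=\frac1{2N}\sum_{\zeta^{2N}=-1}\frac{2p(\zeta)}{1-\omega/\zeta}.$$
As $2/(1-e^{\mathrm i\vartheta})=1+\mathrm i\cot(\vartheta/2)$, the eigenvalues of $\tilde V$ are
$$p_k:=p(e^{\pm\mathrm ik\pi/N})=\sum_{l=1}^Nc(l)\big[\kappa(l-k)+\kappa(l+k)\big],\qquad\kappa(u)=\frac1{2N}\cot\frac{(2u-1)\pi}{4N}.$$
We bound $p_k$ from below for $0\le k\le N/3$, splitting the sum in two.

*Terms with $l>2k$.* For $0\le b<a<\pi/2$,
$$\cot(a-b)+\cot(a+b)=\frac{\sin2a}{\sin^2a-\sin^2b}\ge2\cot a\ge\frac2a-\frac4\pi.$$
So the bracket is at least $\frac2\pi(\frac1l-\frac1N)$. Moreover,
$$\sum_{l>2k}\frac{c(l)}l\ge\int_{2k+1}^N\frac{c(t)}t\,dt\ge\frac{\tilde c(k+1)}\alpha-c(k+1)\ln2.$$
These terms therefore contribute at least $2\Theta\tilde c(k+1)-\frac2\pi(1+\ln2)\,c(k+1)$.

*Terms with $l\le2k$.* Here $\kappa(l+k)\ge0$, because $l+k\le N$. Pair each $l\le k$ with $l'=2k+1-l$. Then
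$$0\le-\kappa(l-k)=\kappa(l'-k)\le\frac2{\pi(l'-l)}.$$
By (5) and Bernoulli's inequality,
$$c(l)-c(l')\le2\alpha\big(\sqrt{l'/l}-1\big)c(k+1)\le2\alpha\frac{l'-l}{\sqrt{lk}}\,c(k+1).$$
Since $\sum_{l\le k}(lk)^{-1/2}\le2$, these terms contribute at least $-\frac{8\alpha}\pi c(k+1)$.

As $\alpha<1/(2\pi)$ and $\frac2\pi(1+\ln2)+\frac4{\pi^2}<\frac32$, we conclude that
$$p_k/2\ge\Theta\tilde c(k+1)-\tfrac34c(k+1).$$
The right side is nonincreasing in $k$, because $\Theta>3/4$.

Let $j\le N/3+1$. The $2j-1$ eigenvalues $p(e^{\mathrm ik\pi/N})$ with $|k|\le j-1$, together with Weyl's inequality, give
$$\Theta\tilde c(j)-\tfrac34c(j)\le\sigma_{2j-1}(\tilde V/2)\le\sigma_j(T(V))+v_j/2.$$
The map $x\mapsto\sqrt{\Theta^2+x^2}$ is increasing and $1$-Lipschitz on $[0,\infty)$. Also $c(j)\le v_j\le v_{j-1}\le3^\alpha c(j)$ by (5). Therefore
$$r_j\ge\Theta c(j)-\tfrac54v_{j-1}\ge\Big(\Theta-\frac{\ln3}\pi-\frac54\Big)v_{j-1}>\big(\Theta-\tfrac53\big)v_{j-1}.$$
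If instead $j>N/3+1$, then $v_{j-1}\le6^\alpha$. Thus $r_j\ge\Theta\ge(\Theta-\frac{\ln6}\pi)v_{j-1}$, which also suffices. ∎

*Proof of the lower bound in Proposition 3.* Apply Lemma 4 with $d=1$, $D_\epsilon=\epsilon$, $\delta=1$ and $\Delta_0=0$. Then $E=\phi(s)$, so every $L<\phi(s)$ is admissible. Letting $s\uparrow\gamma$ gives $1/\rho^*\ge\phi(\gamma)$.

It remains to treat the case $\Lambda-3>\phi(\gamma)$. Then $\Lambda>4$, and $n>535$ by (2). Set
$$N=\Big\lfloor\frac{n-2}6\Big\rfloor\ge\frac n{13},\qquad\Theta=\Lambda-\frac43,\qquad L=\Theta-\frac53=\Lambda-3,\qquad a=\frac\Theta L>1.$$
Take $V$, $v_j$ and $r_j$ from Lemma 5. By (1) and the inequality $\cosh(x-y)\ge e^{-y}\cosh x$ for $y\ge0$,
$$\phi(\gamma)\frac{1+v_0}2\ge\phi(\gamma)\cosh^2\Big(\frac{\ln N}{2\pi\Lambda}\Big)\ge13^{-1/(\pi\Lambda)}\Lambda\ge\Lambda-\frac{\ln13}\pi>\Theta+\frac12.$$
Fix $s<\gamma$ with $\phi(s)(1+v_0)/2\ge\Theta+\frac12$. Put $m=\Theta+a/2$ and $\delta=m/\phi(s)$. Since $a>1$ and $\phi(s)>1$, we have $\delta\le(a+v_0)/2$.

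In dimension $d=6N+1\le n-1$, let
$$D_\epsilon=\operatorname{diag}(\epsilon^{2i})_{i=1}^{2N}\oplus\operatorname{diag}(-\epsilon^{2j+1})_{j=1}^{2N}\oplus\epsilon I_{2N+1},\qquad\Delta_0=\frac12\begin{pmatrix}aI&V\\V^H&aI\end{pmatrix}\oplus0.$$
The multiplier $\epsilon^{2i}/(\epsilon^{2i}+\epsilon^{2j+1})$ tends to $1$ if $i\le j$ and to $0$ otherwise. The limit in Lemma 4 is therefore
$$E=\begin{pmatrix}\Theta I&-T(V)/2\\-T(V)^H/2&0\end{pmatrix}\oplus mI_{2N+1}.$$
Its eigenvalues are $(\Theta\pm r_j)/2$, together with $2N+1$ copies of $m$. The nonzero eigenvalues of $\delta\oplus\Delta_0$ are among $\delta$ and $(a\pm v_j)/2$. Match them as follows.

- Match $\delta$ to $(\Theta+r_1)/2$.
- For $j<2N$, match $(a+v_j)/2$ to $(\Theta+r_{j+1})/2$.
- Match each negative $(a-v_j)/2$ to $(\Theta-r_j)/2$.
- The remaining ones are $(a+v_{2N})/2=(a+1)/2$ and the positive $(a-v_j)/2$. There are at most $2N+1$ of them, each at most $a$. Match them to the copies of $m>La$.

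Since $\Theta=La$ and $r_j>Lv_{j-1}\ge Lv_j$, every ratio exceeds $L$. Thus $E$ $L$-dominates $\delta\oplus\Delta_0$. Lemma 4 provides a game with at least two NEs and $\rho(S)<1/(\Lambda-3)$. ∎
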